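\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RA}{R_{\mathcal{A}}}
\newcommand{\NA}{N_{\mathcal{A}}}
\newcommand{\fA}{\varphi_{\mathcal{A}}}
\newcommand{\Fr}{F_{\rm r}}
\newcommand{\Fsp}{F_{\rm sp}}
\newcommand{\Ftw}{F_{\rm TW}}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hb}{h_{\rm b}}

\begin{document}
\title{Optimal Secrecy Exponents above a Critical Rate for the Shannon Cipher System under Code-Dependent Side-Channel Attacks}
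\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the side-channel model of Oohama and Santoso (2018), an adversary observes a uniform key through a discrete memoryless channel and stores a rate-limited function of the observation. We let this function depend on the code. We show by random coding that one deterministic cipher attains the optimal error exponent and, against all such adversaries at once, a single-letter secrecy exponent. A converse shows that this exponent is optimal above a critical rate, among deterministic ciphers whose decoding guarantee does not depend on the key. For informative channels with positive entries, these rates include an interval ending at the boundary of the secure region. Near that boundary our exponent is at least twice that of Oohama and Santoso, and it strictly exceeds the tight one helper exponent of Takeuchi and Watanabe. For binary symmetric side channels we also show that all reliable affine encoders leak a linear amount of information on part of the region previously stated to be secure.
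\end{abstract}

\section{Introduction}

This paper asks how secure a Shannon cipher system can be made when its key leaks through a side channel. We use the model of Oohama and Santoso \cite{OS18}. A plaintext $X^n$ is encrypted with a uniform key $K^n$. The adversary sees a noisy version $Z^n$ of the key, stores a function of $Z^n$ of rate at most $\RA$, and then reads the ciphertext.

The main theorem of \cite{OS18} compresses the one-time pad ciphertext by an affine map of rate $R$. It gives an error exponent $E$ and a secrecy exponent $F$, the latter being positive outside the one helper rate region of Ahlswede, K\"orner \cite{AK} and Wyner \cite{Wy}. It rests on the privacy amplification theorem of Watanabe and Oohama \cite{WO} and on Oohama's exponential strong converse \cite{Oo}. General ciphers and universality were later studied in \cite{OS22,OS23}. Takeuchi and Watanabe \cite{TW} replaced Oohama's bound by the exact strong converse exponent $\Ftw$ of the one helper problem. For privacy amplification with no storage constraint, the optimal exponent is known above a critical rate \cite{Ha,HT,LYH}.

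The model requires one public code to be secure against every adversary. The existence argument in \cite[Lemma 8]{OS18}, however, fixes the adversary and then selects the code. The order matters: if $Z^n=K^n$, an adversary who knows the affine map can store part of the encoded key. We treat the problem with the code chosen first, and obtain the following.
\begin{itemize}
\item One cipher has the optimal error exponent and the secrecy exponent $\min\{\Fr,H_\infty(X)+G\}$, for all memoryless sources, side channels and adversaries (Theorem \ref{th:main}). Here $\Fr\ge\max\{2F,\Ftw\}$. The second term is the price of the adversary's knowledge of the code.
\item Compressing the one-time pad ciphertext by a nonlinear map attains the exponents $E$ and $\min\{\Fr,G\}$ (Theorem \ref{th:pec}). We have $G>0$ unless $Z$ determines $K$.
\item Above a critical rate, the secrecy exponent of Theorem \ref{th:main} is optimal among deterministic ciphers with a key-independent decoding guarantee (Theorem \ref{th:conv}, Corollary \ref{cor:exact}).
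\item For binary symmetric side channels, affine encoders cannot attain the rate region stated in \cite{OS18} (Theorem \ref{th:aff}).
\end{itemize}
Our codes are tables of exponential size. Below the critical rate our two bounds need not meet.

The single-letter step for $\Fr$ and the covering attack adapt arguments of \cite{TW}, which build on \cite{TyW}. Compression of encrypted data goes back to \cite{JIPSR}, and the use of plaintext min-entropy for secrecy to \cite{RW,DS}. To handle the doubly exponential number of adversaries, we combine a union bound over tests, as in existence proofs for extractors \cite{RT}, with Maurey's sampling method \cite{Pi}.

\section{Problem Formulation}

\subsection{Preliminaries}

Let $\cX$ be a field with $q$ elements and let $\cZ$ be a finite set. Logarithms are natural, and $[a]^+=\max\{a,0\}$. The key $K^n$ is uniform on $\cX^n$. It is the input of a discrete memoryless channel $W:\cX\to\cZ$ with output $Z^n$, and $p_{ZK}$ denotes the joint law of one letter.

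The plaintext $X^n\in\cX^n$ is independent of $(K^n,Z^n)$. Its law $P$ is arbitrary, and $\|P\|_\infty$ is its largest probability. For a memoryless source, $P=p_X^n$ and $\|P\|_\infty=\e^{-nH_\infty(X)}$. We also use
\[
H_\infty(K|Z):=-\log\sum_z\max_k p_{ZK}(z,k),\qquad H_2(K|Z):=-\log\E[p_{K|Z}(K|Z)].
\]
Sequences are written $x,k,z$ when no confusion can arise. The symbol $\delta_n$ stands for a quantity $O(n^{-1}\log(n+1))$ that depends only on $n$, $q$ and $|\cZ|$.

\subsection{Basic System Description}

A \emph{cipher} is a pair of deterministic maps $\Phi:\cX^n\times\cX^n\to\cC$ and $\Psi:\cC\times\cX^n\to\cX^n$, where $\cC$ is finite. The sender publishes $C=\Phi(X^n,K^n)$ and the receiver outputs $\Psi(C,K^n)$.

A cipher is a \emph{post-encryption code} if $\Phi(x,k)=\varphi(x\oplus k)$. The \emph{affine codes} of \cite{OS18} are the case $\varphi(v)=vA\oplus b$, with $\Psi(c,k)$ a function of $c\ominus\varphi(k)$.

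\noindent\underline{\it Side-Channel Attacks:} Fix $\RA>0$. An adversary is a map $\fA$ on $\cZ^n$ with at most $\e^{n\RA}$ values. Its view is $(C,M)$, where $M=\fA(Z^n)$.

\subsection{Reliability and Security Criteria}

\begin{definition}
The \emph{decodable set} is $\cD:=\{x:\Psi(\Phi(x,k),k)=x\text{ for all }k\}$. We put
\[
p_{\rm e}:=\Pr[\Psi(C,K^n)\ne X^n],\qquad \bar p_{\rm e}:=\Pr[X^n\notin\cD].
\]
\end{definition}
Always $p_{\rm e}\le\bar p_{\rm e}$, and the two agree for affine codes.

\begin{definition}
The \emph{leakage} is $\Delta(P):=\max_{\fA}I(X^n;C,M)$, and $\Delta_{\max}:=\max_P\Delta(P)$. For a sequence of ciphers, the \emph{exponent} of either quantity $\Delta$ is $\liminf_n(-\frac1n\log\Delta)$.
\end{definition}
The criterion of \cite{OS18} is $\Delta(p_X^n)$. The key-independent set $\cD$ and the maximum over $P$ follow \cite{OS22}.

\section{Main Results}

We first define the exponent functions, suppressing their dependence on $(\RA,W)$. Let $Q=Q_{UZK}$ range over laws with $U$ finite and $Q_{ZK}\ll p_{ZK}$. Set
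\begin{align*}
D_Z&:=D(Q_Z\|p_Z),& D_K&:=D(Q_{K|UZ}\|p_{K|Z}|Q_{UZ}),\\
J_1(Q)&:=D_Z+D_K+[I_Q(U;Z)-\RA]^+,& J_2(Q)&:=H_Q(K|U)+D_K,\\
\Fr(R)&:=\min_Q\{J_1(Q)+[J_2(Q)-R]^+\},& \Fsp(R)&:=\inf\{J_1(Q):J_2(Q)<R\},
\end{align*}
with $\inf\emptyset=\infty$. By the support lemma \cite{CK}, applied to $Q_Z$, $H_Q(Z|U)$, $H_Q(K|U)$ and $D_K$, it suffices to let $U$ take $|\cZ|+2$ values. With $U$ constant, set
\[
G(Q):=D_Z+H_Q(K|Z)+D_K+[D_K-\RA]^+,\qquad G:=\min_{Q_{ZK}}G(Q).
\]

Let $R_0:=\min\{H_Q(K|U):J_1(Q)=0\}$. This is the boundary of the one helper region, so the open rate region considered in \cite{OS18} is $H(X)<R<R_0$. Let $R_{\rm cr}$ be the least value of $J_2$ among the minimizers of $J_1+J_2$. Our \emph{critical rate} is
\[
R_*:=\max\{R_{\rm cr},G\}.
\]

For comparison, let $F(R)$ be the secrecy exponent of \cite{OS18}, whose definition is recalled in Appendix \ref{ap:prop}. The exponent of \cite[Theorem 2]{TW} is $\Ftw(R)=\min\{J_1(Q):H_Q(K|U)\le R\}$.

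\begin{property}\label{pr:1}
\quad
\begin{itemize}
\item[a)] $\Fr$ is $1$-Lipschitz in $R$ and in $\RA$. It is positive if and only if $R<R_0$. For $R>R_{\rm cr}$ we have $\Fr(R)=\Fsp(R)$.
\item[b)] $H_\infty(K|Z)\le G\le H_2(K|Z)$. In particular, $G>0$ if and only if $H(K|Z)>0$.
\item[c)] $\Fr(R)\ge\max\{2F(R),\Ftw(R)\}$ for all $R>0$.
\item[d)] If all entries of $W$ are positive and $I(K;Z)>0$, then $R_*<R_0$, and $\Fr(R)>\Ftw(R)$ for $0<R<R_0$.
\end{itemize}
\end{property}

The proof is in Appendix \ref{ap:prop}. For reliability, put
\[
E^*(R|p_X):=\min_{H(\bar X)\ge R}D(p_{\bar X}\|p_X),\qquad
E(R|p_X):=\min_{p_{\bar X}}\{D(p_{\bar X}\|p_X)+[R-H(\bar X)]^+\}.
\]
Here $E$ is the error exponent of \cite{OS18}, and $E^*\ge E$ is the optimal exponent of fixed-length source coding \cite{CK}. For $0<R\le\log q$ let $m:=\lfloor nR/\log q\rfloor$ and $L:=q^m$. We can now state the main theorem.

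\begin{theorem}\label{th:main}
Fix $\cX$, $\cZ$ and $0<R\le\log q$. For every $n$ there is a cipher with $\cC=\cX^m$ and $|\cD|=L$ such that, for every memoryless source,
\begin{equation}
\bar p_{\rm e}\le\e^{-n[E^*(R-\delta_n|p_X)-\delta_n]},\label{eq:rel}
\end{equation}
and, for every channel $W$, every $\RA>0$ and every plaintext law $P$,
\begin{equation}
\Delta(P)\le\e^{n\delta_n}\left(\e^{-n\Fr(R)}+\|P\|_\infty\,\e^{-nG}\right).\label{eq:sec}
\end{equation}
\end{theorem}

For a memoryless source, (\ref{eq:sec}) gives the exponent $\min\{\Fr(R),H_\infty(X)+G\}$. This is positive whenever $0<H(X)<R<R_0$, and it equals $\Fr(R)$ when $R$ is close enough to $R_0$.

The cipher of Theorem \ref{th:main} is not a post-encryption code. If that form is required, we have the following.

\begin{theorem}\label{th:pec}
Fix $\cX$, $\cZ$ and $0<R\le\log q$. For every $n$ there is a post-encryption code with $\cC=\cX^m$ such that $p_{\rm e}\le\e^{-n[E(R|p_X)-\delta_n]}$ for every memoryless source, and
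\[
\Delta_{\max}\le\e^{-n[\min\{\Fr(R),G\}-\delta_n]}
\]
for every $W$ and every $\RA>0$.
\end{theorem}

Each term of (\ref{eq:sec}) corresponds to an attack.

\begin{theorem}\label{th:conv}
Fix $W$ and $\RA,R,\kappa>0$. Consider ciphers with arbitrary ciphertext alphabets, and plaintext laws $P_n$, such that for all large $n$
\begin{equation}
P_n\{x\in\cD:P_n(x)\le\e^{-nR}\}\ge\kappa.\label{eq:hyp}
\end{equation}
\begin{itemize}
\item[a)] We have $\Delta(P_n)\ge\e^{-n[\Fsp(R)+o(1)]}$.
\item[b)] If $R>G$, then also $\Delta(P_n)\ge\|P_n\|_\infty\,\e^{-n[G+o(1)]}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:exact}
\quad
\begin{itemize}
\item[a)] Let $H(X)>R_*$. Over sequences of ciphers with $\bar p_{\rm e}\to0$, the supremum of the exponent of $\Delta(p_X^n)$ is
\[
\min\{\Fr(H(X)),\,H_\infty(X)+G\}.
\]
\item[b)] Let $R_*<R\le\log q$. Over sequences of ciphers with $\liminf\frac1n\log|\cD|\ge R$, the largest exponent of $\Delta_{\max}$ is $\min\{\Fr(R),G\}$.
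\end{itemize}
\end{corollary}

For example, let $Z=K$ and $\RA<\log q$. Then $J_1+J_2\ge\log q-\RA=R_0$, with equality when $U=Z$ is uniform. Hence $R_{\rm cr}=G=0$. For every source with $H(X)>0$, the optimal exponent in part a) is therefore $\min\{[\log q-\RA-H(X)]^+,H_\infty(X)\}$.

The last theorem shows that the affine structure has to be given up. Write $\hb$ for the binary entropy, and $d*\rho:=d(1-\rho)+(1-d)\rho$.

\begin{theorem}\label{th:aff}
Let $q=2$ and $0\le\rho<\theta<1/2$. Let $W$ be binary symmetric with crossover probability $\rho$, let $X$ be Bernoulli$(\theta)$, and define $d_0$ by $d_0*\rho=\theta$. If $\RA>\hb(\theta)-\hb(d_0)$, then every sequence of affine codes with $p_{\rm e}\to0$ has $\liminf_n\frac1n\Delta(p_X^n)>0$.
\end{theorem}

For $U\leftrightarrow Z\leftrightarrow K$, Mrs.\ Gerber's lemma \cite{WZ} states that $H(K|U)\ge\hb(\rho*\hb^{-1}(H(Z|U)))$. So $H(X)<R_0$ whenever $\RA<\log2-\hb(d_0)$. On the nonempty interval
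\[
\hb(\theta)-\hb(d_0)<\RA<\log2-\hb(d_0),
\]
the achievability statements of \cite{OS18} thus fail when the adversary is chosen after the code. On the same interval Theorem \ref{th:main} gives exponentially small leakage, and so does Theorem \ref{th:pec} if $\rho>0$.

\section{Proofs of the Results}

\subsection{Types of Sequences}

There are at most $\nu:=(n+1)^{q|\cZ|}$ joint types $Q$ of pairs $(z,k)$. Given $Q$, let $\cT_Z$ and $\cT_K$ be its marginal type classes. For $z\in\cT_Z$, let $\Gamma(z)$ be the set of keys having joint type $Q$ with $z$. Its size $N$ does not depend on $z$. For a nonempty $B\subseteq\cT_Z$ put
\[
r_B(k):=|\{z\in B:k\in\Gamma(z)\}|/|B|.
\]
This function is supported on $\cT_K$ and sums to $N$. By symmetry $r_{\cT_Z}$ is constant on $\cT_K$, so
\begin{equation}
r_B(k)\le\frac{N}{\sigma|\cT_K|},\qquad\sigma:=\frac{|B|}{|\cT_Z|}.\label{eq:flat}
\end{equation}

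Suppose $Q\ll p_{ZK}$. Then each $k\in\Gamma(z)$ has probability $\beta:=\e^{-n[H_Q(K|Z)+D_K]}$ given $z$. The standard estimates \cite{CK} place $N\beta\,\e^{nD_K}$ and $p_Z^n(\cT_Z)\,\e^{nD_Z}$ in $[\nu^{-1},1]$. Hence
\begin{equation}
\nu^{-2}\e^{-nG(Q)}\le p_Z^n(\cT_Z)\min\{\beta,\e^{n\RA}N\beta^2\}\le\e^{-nG(Q)}.\label{eq:G}
\end{equation}

\subsection{Upper Bounds of the Leakage}

Let $p_V$ be uniform on $\cC=\cX^m$, and put $D_x:=D(p_{\Phi(x,K^n)|M}\|p_V|p_M)$. Since $X^n$ is independent of $(K^n,M)$,
\begin{equation}
I(X^n;C,M)\le\log L-H(C|X^n,M)=\sum_xP(x)D_x.\label{eq:MI}
\end{equation}
The next lemma reduces divergences to probabilities of sets. It is proved in Appendix \ref{ap:sets}.

\begin{lemma}\label{lem:sets}
Let $\pi$ be a law on a finite set $\mathcal Y$ and let $\pi_0$ be the uniform law. If $|\pi(T)-\pi_0(T)|\le\eta+\sqrt{\eta\,\pi_0(T)}$ for all $T\subseteq\mathcal Y$, then $D(\pi\|\pi_0)\le8\eta(1+\log|\mathcal Y|)^2$.
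\end{lemma}

\subsection{Random Coding Arguments}

Order $\cX^n$ by nondecreasing empirical entropy $H(x)$. We use two ensembles.

\noindent\underline{\it Ensemble I:} Cut $\cX^n$ into consecutive blocks of $L$ sequences. Independently for each key $k$ and each block, let $\Phi(\cdot,k)$ be a uniformly random bijection from the block to $\cC$. The decoder inverts the bijection of the first block. A \emph{test} is any nonempty $T\subseteq\cX^n\times\cC$.

\noindent\underline{\it Ensemble II:} Let $\Phi(x,k)=\varphi(x\oplus k)$, where $\varphi:\cX^n\to\cC$ is a uniformly random function. Given $(c,k)$, the decoder returns the first $x$ with $\Phi(x,k)=c$, if there is one. A \emph{test} is a nonempty subset of $\{x\}\times\cC$ for some $x$.

For a test $T$ write
\[
t:=|T|,\qquad\mu:=t/L,\qquad S_T(k):=|\{x:(x,\Phi(x,k))\in T\}|.
\]
In both ensembles the variables $S_T(k)$, $k\in\cX^n$, are independent with mean $\mu$.

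\begin{lemma}\label{lem:mgf}
For $|\lambda|\le1/2$ we have $\E[\e^{\lambda(S_T(k)-\mu)}]\le\e^{2\mu\lambda^2}$.
\end{lemma}

\begin{IEEEproof}
We use a bounded size-bias coupling, as in \cite{GG}. Write $S=S_T(k)$ and $f(\lambda)=\E[\e^{\lambda S}]$. Then
\[
f'(\lambda)=\frac1L\sum_{(x,c)\in T}\E[\e^{\lambda S}\mid\Phi(x,k)=c].
\]
We can force $\Phi(x,k)=c$ by exchanging two values in Ensemble I, or by resetting one value in Ensemble II. This produces the conditional law and increases $S$ by at most $2$. Hence $f'/f\le\mu\e^{2\lambda}$ for $\lambda\ge0$, and $f'/f\ge\mu\e^{2\lambda}$ for $\lambda\le0$. Integration from $0$ gives, for either sign,
\[
\log f(\lambda)\le\mu(\e^{2\lambda}-1)/2\le\mu\lambda+2\mu\lambda^2.
\]
\end{IEEEproof}

Put $\Lambda:=\log(20\nu q^{4n}|\cZ|^n)$, so that $1\le\Lambda=O(n)$. The next lemma is the central step. It covers all sets $B$, and it does not involve $W$ or $\RA$.

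\begin{lemma}\label{lem:good}
In either ensemble, the following both hold with probability at least $3/4$.
\begin{itemize}
\item[a)] For every $s$, every test $T$ involving at most $s$ plaintexts, every joint type $Q$, every nonempty $B\subseteq\cT_Z$ and every integer $h\ge1$,
\[
\Bigl|\sum_kr_B(k)(S_T(k)-\mu)\Bigr|\le2s\sum_kr_B(k)\min\Bigl\{1,\frac{t\,r_B(k)}h\Bigr\}+\frac{\mu N}h+2\Lambda h.
\]
\item[b)] For every test $T$ and every type class $\cT_K$, we have $\sum_{k\in\cT_K}S_T(k)\le t\,(2|\cT_K|/L+\Lambda)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Fix $T$, $Q$, $h$ and a list $z_1,\dots,z_t\in\cT_Z$ of length $t=|T|$. Let $y(k):=|\{i:k\in\Gamma(z_i)\}|$ and $y_h:=\min\{y,h\}$. Apply Lemma \ref{lem:mgf} with $\lambda=\pm y_h(k)/(2h)$ and use Markov's inequality. Except with probability $2\e^{-\Lambda t}$,
\begin{equation}
\Bigl|\sum_ky_h(k)(S_T(k)-\mu)\Bigr|\le\frac\mu h\sum_ky_h(k)^2+2\Lambda ht.\label{eq:list}
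\end{equation}
The left side is at most $tq^{2n}$, so only $h\le q^{2n}$ needs to be considered. For a given $t$ there are then at most $(\nu q^{4n}|\cZ|^n)^t$ choices of $T$, $Q$, $h$ and the list. So (\ref{eq:list}) holds for all choices, except with probability $2\sum_{t\ge1}20^{-t}=2/19$.

Fix a cipher for which it always holds, and let $B$ be arbitrary. Since $|S_T(k)-\mu|\le s$,
\begin{equation}
\Bigl|\sum_ky(k)(S_T(k)-\mu)\Bigr|\le s\sum_k[y(k)-h]^++\frac\mu h\sum_ky_h(k)^2+2\Lambda ht.\label{eq:list2}
\end{equation}
Now draw $z_1,\dots,z_t$ independently and uniformly from $B$. Then $y=y(k)$ is binomial with parameters $t$ and $r=r_B(k)$, and
\begin{align*}
\E[y-h]^+&\le\E[y\,\mathbf 1\{y>h\}]=tr\Pr[{\rm Bin}(t-1,r)\ge h]\le tr\min\{1,tr/h\},\\
\E[y_h^2]/h&\le\min\{tr,(tr+t^2r^2)/h\}\le tr/h+tr\min\{1,tr/h\}.
\end{align*}
Take expectations in (\ref{eq:list2}), divide by $t$, and use $\mu\le s$ and $\sum_kr_B(k)=N$. This gives part a).

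Part b) is additive in $T$, so it suffices to treat $t=1$. The sum $Y$ then consists of independent indicators, so $\E[\e^Y]\le\e^{2|\cT_K|/L}$, and the bound fails with probability at most $\e^{-\Lambda}$. The union over at most $\nu q^{2n}$ cases costs at most $1/20$. Finally, $2/19+1/20<1/4$.
\end{IEEEproof}

\subsection{Explicit Upper Bound of the Leakage}

The function $\Fr$ enters through the following lemma, proved in Appendix \ref{ap:theta}.

\begin{lemma}\label{lem:theta}
For every adversary, $\Theta:=\E\bigl[\min\{1,\e^{nR}p_{K^n|M}(K^n|M)\}\bigr]\le\e^{-n\Fr(R)}$.
\end{lemma}

\begin{remark}
For an adversary fixed in advance, \cite[Corollary 2]{OS18} bounds the average leakage of a random affine code by $\E\log[1+(\e^{nR}-1)p_{K^n|M}(K^n|M)]$. This is at most $(1+nR)\Theta$. In that weaker setting, Lemma \ref{lem:theta} therefore improves the exponent of affine codes from $F$ to $\Fr$ at all rates.
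\end{remark}

\begin{proposition}\label{pro:main}
Let $\Phi$ satisfy Lemma \ref{lem:good}, and let $\cS$ be a set of $s$ plaintexts, with $s=1$ in Ensemble II. For every $W$, every $\RA$ and every adversary,
\[
\frac1s\sum_{x\in\cS}D_x\le\e^{n\delta_n}\Bigl(\e^{-n\Fr(R)}+\frac1s\,\e^{-nG}\Bigr).
\]
\end{proposition}

\begin{IEEEproof}
Append the type of $Z^n$ to $M$. By convexity this does not decrease $D_x$. Given a value $M=a$ of positive probability, $Z^n$ is now uniform on a subset $B$ of one type class $\cT_Z$. Each type class carries at most $\e^{n\RA}$ values $a$.

Fix $a$, and define $\sigma$ as in (\ref{eq:flat}). Let $Q\ll p_{ZK}$ range over the joint types with marginal class $\cT_Z$. Then $p(k|a)=\sum_Qw_Q(k)$, where $w_Q:=\beta r_B$. Put
\[
\Theta_a:=\sum_kp(k|a)\min\{1,Lp(k|a)\},\qquad
\eta_Q:=\Theta_a+\frac1s\min\Bigl\{\beta,\frac{N\beta^2}\sigma\Bigr\}.
\]
For a nonempty $T\subseteq\cS\times\cC$ put
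\[
\tau:=\frac t{sL}=\frac\mu s,\qquad\varepsilon_Q:=\frac1s\sum_kw_Q(k)(S_T(k)-\mu).
\]
We claim that
\begin{equation}
|\varepsilon_Q|\le6\Lambda\bigl(\eta_Q+\sqrt{\tau\eta_Q}\bigr).\label{eq:claim}
\end{equation}
While proving this we drop the subscript $Q$.

\emph{Case 1: $\beta/s\le\eta+\sqrt{\tau\eta}$.} Take $h=\lceil s\sqrt{\tau\eta}/\beta\rceil$ and $g=h\beta/s$. Then $\sqrt{\tau\eta}\le g\le\eta+2\sqrt{\tau\eta}$, and $t\,r_B(k)/h=(\tau/g)Lw(k)$. We obtain
\[
|\varepsilon|\overset{\rm(a)}\le2\Bigl(1+\frac\tau g\Bigr)\Theta_a+\frac\tau g\cdot\frac{N\beta^2}s+2\Lambda g
\overset{\rm(b)}\le2\eta+\frac{2\tau\eta}g+2\Lambda g.
\]
Step (a) is Lemma \ref{lem:good} a) multiplied by $\beta/s$, together with $w(k)\le p(k|a)$. Step (b) uses $N\beta\le1$ and $\sigma\le1$. The bounds on $g$ now give (\ref{eq:claim}).

\emph{Case 2: $\beta/s>\eta+\sqrt{\tau\eta}$.} The minimum in $\eta$ cannot equal $\beta$, so $\eta\ge N\beta^2/(s\sigma)$. Therefore
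\begin{equation}
\tau N\beta/\sigma\le\tau\eta s/\beta\le\sqrt{\tau\eta}.\label{eq:small}
\end{equation}
In particular $\varepsilon\ge-\tau N\beta\ge-\sqrt{\tau\eta}$. For the upper bound we estimate $\frac1s\sum_kw(k)S_T(k)$.

If $|\cT_K|\ge L$, then (\ref{eq:flat}) and Lemma \ref{lem:good} b) bound this sum by $(2+\Lambda)\tau N\beta/\sigma$, and (\ref{eq:small}) applies.

If $|\cT_K|<L$, then $\sum_{k\in\cT_K}S_T(k)\le(2+\Lambda)t$. The keys with $w(k)>1/L$ contribute at most $\Theta_a$. The other keys satisfy $\sum w(k)^2\le\Theta_a/L$. By the Cauchy--Schwarz inequality and $S_T\le s$, they contribute at most
\[
\frac1s\sqrt{s\Theta_a/L}\,\sqrt{(2+\Lambda)t}=\sqrt{(2+\Lambda)\tau\Theta_a}.
\]
This proves (\ref{eq:claim}).

Let $X^n$ be uniform on $\cS$. Then $\Pr[(X^n,C)\in T\mid M=a]-\tau=\sum_Q\varepsilon_Q$. Apply Lemma \ref{lem:sets} on $\cS\times\cC$ with parameter $(6\Lambda\nu)^2\max_Q\eta_Q$. It gives
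\[
\frac1s\sum_{x\in\cS}D(p_{\Phi(x,K^n)|M=a}\|p_V)\le\e^{n\delta_n}\Bigl(\Theta_a+\frac1s\sum_Q\min\{\beta,N\beta^2/\sigma\}\Bigr).
\]

It remains to average over $a$. The enlarged $M$ has at most $\nu\e^{n\RA}$ values. So Lemma \ref{lem:theta}, the Lipschitz property in $\RA$, and $L\le\e^{nR}$ give $\E[\Theta_M]\le\nu\e^{-n\Fr(R)}$.

For a fixed $Q$, the values $a$ carried by $\cT_Z$ have probabilities $\sigma\,p_Z^n(\cT_Z)$. There are at most $\e^{n\RA}$ of them, and their $\sigma$ sum to $1$. Hence
\[
\sum_ap_M(a)\min\{\beta,N\beta^2/\sigma\}\le p_Z^n(\cT_Z)\min\{\beta,\e^{n\RA}N\beta^2\}\le\e^{-nG}
\]
by (\ref{eq:G}). Summing over at most $\nu$ types finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Take a cipher of Ensemble I that satisfies Lemma \ref{lem:good}. Let $s=\lfloor1/\|P\|_\infty\rfloor$, so that $P(x)\le1/s\le2\|P\|_\infty$. The right side of (\ref{eq:MI}) is then at most the average of the $s$ largest $D_x$. Proposition \ref{pro:main} gives (\ref{eq:sec}).

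The set $\cD$ is the first block. If $x\notin\cD$, then more than $L$ sequences have empirical entropy at most $H(x)$. Thus $\e^{nR}/q\le L<(n+1)^q\e^{nH(x)}$, and so $H(x)\ge R-\delta_n$. Summing $\e^{-nD(p_{\bar X}\|p_X)}$ over these types gives (\ref{eq:rel}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:pec}]
In Ensemble II, let $\Xi_{\bar X}$ be the fraction of wrongly decoded pairs $(x,k)$ among those with $x$ of type $p_{\bar X}$. An error requires a collision with one of at most $(n+1)^q\e^{nH(\bar X)}$ earlier sequences. Hence
\[
\E[\Xi_{\bar X}]\le q(n+1)^q\e^{-n[R-H(\bar X)]^+}.
\]
By Markov's inequality, with probability at least $1/2$ we have $\Xi_{\bar X}\le2(n+1)^q\E[\Xi_{\bar X}]$ for all types. Some code satisfies both this and Lemma \ref{lem:good}. For that code, $p_{\rm e}\le\sum_{p_{\bar X}}\Xi_{\bar X}\e^{-nD(p_{\bar X}\|p_X)}$ gives the error bound. The leakage bound follows from (\ref{eq:MI}) and Proposition \ref{pro:main} with $s=1$.
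\end{IEEEproof}

\subsection{Lower Bounds of the Leakage}

Let $\mathsf H^2(\pi,\pi'):=\sum(\sqrt\pi-\sqrt{\pi'})^2$. The Hellinger distance $\mathsf H$ is a metric, $\mathsf H^2$ is jointly convex, and for every event $\mathcal E$,
\begin{equation}
\bigl(\sqrt{\pi(\mathcal E)}-\sqrt{\pi'(\mathcal E)}\bigr)^2\le\mathsf H^2(\pi,\pi')\le D(\pi\|\pi').\label{eq:hel}
\end{equation}
Let $\cS$ be the set in (\ref{eq:hyp}). Since $\Phi(\cdot,k)$ is injective on $\cD$,
\begin{equation}
P_n\{x\in\cS:\Phi(x,k)=c\}\le\e^{-nR}\quad\text{for all }k,c.\label{eq:inj}
\end{equation}
Both adversaries below take values in $\{0,1,\dots,\NA\}$, where $\NA:=\lfloor\e^{n\RA}\rfloor-1$.

\begin{IEEEproof}[Proof of Theorem \ref{th:conv} a)]
Fix $Q_{UZK}$ with $J_2(Q)<R$, and approximate it by joint types with the same support. By the type covering lemma \cite[Lemma 5]{TW}, there are at most $\e^{n[I_Q(U;Z)+o(1)]}$ words such that each $z\in\cT_Z$ has joint type $Q_{UZ}$ with one of them. Assign each $z$ to one such word. Keep the $\NA$ words $u_a$ with the most sequences assigned, or all words if there are fewer.

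Set $M=a$ if $Z^n$ is assigned to a kept word $u_a$, and $M=0$ otherwise. Then
\[
\gamma:=\Pr[M\ne0]\ge\e^{-n[D_Z+[I_Q(U;Z)-\RA]^++o(1)]}.
\]
Let $\mathcal L_a$ be the set of keys having joint type $Q_{UK}$ with $u_a$. It has at most $\e^{n[H_Q(K|U)+o(1)]}$ elements. If $z$ is assigned to $u_a$, then $\mathcal L_a$ contains the conditional type class of $Q_{K|UZ}$ given $(u_a,z)$. So its probability given $z$ is at least $\e^{-n[D_K+o(1)]}$.

Consider the event $\{X^n\in\cS,\ M\ne0,\ C\in\Phi(X^n,\mathcal L_M)\}$. Its probability is
\[
\alpha\ge\kappa\gamma\,\e^{-n[D_K+o(1)]}.
\]
Under $P_n\times p_{CM}$, by (\ref{eq:inj}), its probability is
\[
\alpha'\le\gamma\,\e^{-n[R-H_Q(K|U)-o(1)]}.
\]
Since $J_2(Q)<R$, we have $\alpha'\le\alpha/4$ for large $n$. By (\ref{eq:hel}), $I(X^n;C,M)\ge\alpha/4\ge\e^{-n[J_1(Q)+o(1)]}$. Now take the infimum over $Q$.
\end{IEEEproof}

In the second attack, the adversary lists the likely ciphertexts of one plaintext and stores the index of a small set that meets the list.

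\begin{IEEEproof}[Proof of Theorem \ref{th:conv} b)]
Take joint types $Q\ll p_{ZK}$ with $G(Q)\to G$. Then $\beta\ge\e^{-n[G+o(1)]}$. Let $x^*$ be a most likely plaintext, and let $P'=P_n(\cdot|\cS)$. Given $Z^n=z\in\cT_Z$, let $w_z$ be the law of $C$ when the plaintext is $x^*$, and let $v_z$ be its law when the plaintext is drawn from $P'$. By (\ref{eq:inj}), $v_z(c)\le\e^{-nR}/\kappa$ for all $c$.

Sort the values of $w_z$ as $w^{(1)}\ge w^{(2)}\ge\cdots$, padding with zeros. The keys in $\Gamma(z)$ produce at most $N$ ciphertexts, so
\[
N\beta\le\sum_{i\le N}w^{(i)}\le\sum_{j\in\{1,2,4,\dots\},\ j\le N}j\,w^{(j)}.
\]
Put $\ell:=1+\log_2N=O(n)$. Some power of two $j\le N$ satisfies $w^{(j)}\ge N\beta/(j\ell)$. A single $j$ serves for all $z$ in a set $B\subseteq\cT_Z$ with $p_Z^n(B)\ge p_Z^n(\cT_Z)/\ell$. For $z\in B$, let $\cC_z$ consist of the $j$ most likely ciphertexts under $w_z$. Since $R>G$, for large $n$ we have
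\begin{equation}
w_z(c)\ge\frac{N\beta}{j\ell}\ge\frac\beta\ell\ge2v_z(c)\qquad(c\in\cC_z).\label{eq:heavy}
\end{equation}

Draw sets $T_1,\dots,T_{\NA}\subseteq\cC$ by putting each $c$ in each set independently with probability $\tau:=1/(2j\NA)$. For $z\in B$, let $M$ be the least $a$ such that $T_a$ meets $\cC_z$. Put $M=0$ if there is none, or if $z\notin B$. Averaged over the sets,
\[
\gamma:=\Pr[M\ne0]=p_Z^n(B)\bigl(1-(1-\tau)^{j\NA}\bigr)\ge p_Z^n(B)/3.
\]
Condition on $Z^n=z$ and $M=a\ne0$. Then $T_a$ contains each $c\notin\cC_z$ with probability $\tau$, and each $c\in\cC_z$ with probability $\tau+\xi$, where
\[
\xi=\frac\tau{1-(1-\tau)^j}-\tau\ge\frac1j-\tau\ge\frac1{2j}.
\]
Let $\zeta:=\xi\,\E[w_{Z^n}(\cC_{Z^n})\mid Z^n\in B]$, so that $\zeta\ge N\beta/(2j\ell)$. Under $x^*$, the event $\{M\ne0,\ C\in T_M\}$ has average probability $\alpha=\gamma(\tau+\zeta)$. Under $P'$, by (\ref{eq:heavy}), it has average probability $\alpha'\le\gamma(\tau+\zeta/2)$. Hence
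\[
(\sqrt\alpha-\sqrt{\alpha'})^2\ge\frac{(\alpha-\alpha')^2}{4\alpha}\ge\frac\gamma{32}\min\Bigl\{\zeta,\frac{\zeta^2}\tau\Bigr\}
\overset{\rm(a)}\ge\frac\gamma{64\ell^2}\min\{\beta,\NA N\beta^2\}\overset{\rm(b)}\ge\e^{-n[G+o(1)]}.
\]
Step (a) uses $j\le N$, and step (b) uses (\ref{eq:G}). The left side is jointly convex in $(\alpha,\alpha')$, so some fixed choice of the sets satisfies the same bound. This choice defines the adversary.

Let $\Pi_x$, $\Pi$ and $\Pi'$ be the laws of $(C,M)$ under $x$, $P_n$ and $P'$. Write $I:=I(X^n;C,M)=\sum_xP_n(x)D(\Pi_x\|\Pi)$. By (\ref{eq:hel}), convexity and $P'\le P_n/\kappa$,
\[
\e^{-n[G+o(1)]}\le\mathsf H^2(\Pi_{x^*},\Pi')\le2\mathsf H^2(\Pi_{x^*},\Pi)+2\mathsf H^2(\Pi',\Pi)\le\frac{2I}{\|P_n\|_\infty}+\frac{2I}\kappa.
\]
The right side is at most $4I/(\kappa\|P_n\|_\infty)$, which proves part b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:exact}]
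For achievability in part a), use Theorem \ref{th:main} with $R\downarrow H(X)$, or with $R=\log q$ if $H(X)=\log q$. Conversely, if $\bar p_{\rm e}\to0$, the law of large numbers gives (\ref{eq:hyp}) for every $R\in(R_*,H(X))$. Apply Theorem \ref{th:conv} and Property \ref{pr:1} a), and let $R\uparrow H(X)$.

Achievability in part b) is immediate from Theorem \ref{th:main}. Conversely, let $P_n$ put mass $1/2$ on one point of $\cD$ and spread the rest uniformly over the other points of $\cD$. Then (\ref{eq:hyp}) holds at every rate $R'\in(R_*,R)$. Apply Theorem \ref{th:conv} and let $R'\uparrow R$.
\end{IEEEproof}

\subsection{An Attack on Affine Encoders}

\begin{IEEEproof}[Proof of Theorem \ref{th:aff}]
Let $\mathcal V$ be the row space of $A$, and let $r:=\frac1n\log|\mathcal V|$. For $0\le d\le1/2$, let $N_d$ denote a vector of $n$ independent Bernoulli$(d)$ bits, independent of everything else. Put $f(d):=\frac1nH(N_dA)$. This function is continuous, $f\le\hb$, and $f(1/2)=r$. Fano's inequality gives $r\ge\hb(\theta)-o(1)$.

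The difference $\hb(d)-f(d)=\frac1nH(N_d|N_dA)$ is nondecreasing in $d$. To see this, write $N_{d*d'}=N_d\oplus N_{d'}$ and condition on $N_{d'}$.

\noindent\underline{\it Choice of a Noise Level:} Fix $d_1\in(0,d_0)$ with $R_1:=\hb(\theta)-\hb(d_1)<\RA$, and put $\epsilon:=\hb(\theta)-\hb(d_1*\rho)>0$. Let $d$ be the least point of $[d_1,1/2]$ with $r-f(d)\le R_1$. Since $r-f(d_1)\ge R_1-o(1)$, continuity gives $r-f(d)\ge R_1-o(1)$. Moreover,
\[
f(d*\rho)-f(d)\le\hb(d*\rho)-\hb(d)\le\hb(d_1*\rho)-\hb(d_1)=R_1-\epsilon.
\]
The second inequality is data processing, because $\hb(d*\rho)-\hb(d)=\frac1nI(N_\rho;N_\rho\oplus N_d)$. Thus $r-f(d*\rho)\ge\epsilon-o(1)$.

Let $e_0=d*\rho$ and $e_{i+1}=e_i*\theta$. For some $j\ge1$ depending only on $\theta$ and $\epsilon$, we have $r-f(e_j)\le\log2-\hb(e_j)\le\epsilon/2$. The increments
\[
f(e_{i+1})-f(e_i)=\tfrac1nI(X^n;(X^n\oplus N_{e_i})A)
\]
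are nonincreasing in $i$ by data processing. The first $j$ of them sum to at least $\epsilon/2-o(1)$. So for large $n$,
\begin{equation}
I(X^n;(X^n\oplus N_{d*\rho})A)\ge n\epsilon/(3j).\label{eq:lin}
\end{equation}

\noindent\underline{\it Construction of the Adversary:} The adversary simulates $Z^nA\oplus N_dA$ by rejection sampling (cf.\ \cite{HJMR}). Let $\pi$ be the law of $N_dA$. Flipping one bit of $v$ changes $\log\pi(vA)$ by at most $\log\frac{1-d_1}{d_1}$. By the Efron--Stein inequality, $\log\pi(N_dA)$ has variance $O(n)$. Fix $0<\gamma<\RA-R_1$ and put $\lambda:=\e^{-n[f(d)-\gamma]}$. Chebyshev's inequality gives $\Pr[\pi(N_dA)>\lambda]\to0$.

Draw a table of $\lfloor\e^{n\RA}\rfloor$ independent pairs $(y_a,u_a)$, each uniform on $\mathcal V\times[0,1]$. Let $M$ be the first $a$ with
\[
u_a\lambda\le\pi(y_a\oplus Z^nA)\le\lambda,
\]
and let $M=1$ if there is none. Each index is accepted with probability $(1-o(1))/(\lambda|\mathcal V|)\ge(1-o(1))\e^{-n(R_1+\gamma)}$. So some index is accepted with probability $1-o(1)$. Given $(X^n,K^n,Z^n)$, the law of $y_M\oplus Z^nA$ is therefore within $o(1)$ of $\pi$ in total variation.

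Now
\[
C\oplus b\oplus y_M=(X^n\oplus K^n\oplus Z^n)A\oplus(y_M\oplus Z^nA),
\]
and $K^n\oplus Z^n$ is distributed as $N_\rho$. Both $X^n$ and this vector take at most $2^n$ values. By continuity of entropy, $I(X^n;C\oplus b\oplus y_M)$ differs from the left side of (\ref{eq:lin}) by $o(n)$. Since the table is independent of $X^n$,
\[
I(X^n;C,M\mid\text{table})=I(X^n;C,M,\text{table})\ge n\epsilon/(3j)-o(n).
\]
Some fixed table attains this value.
\end{IEEEproof}

\appendices

\section{Proof of Property \ref{pr:1}}\label{ap:prop}

We \emph{mix} two laws by taking a convex combination with disjoint alphabets for $U$. Under mixing, $D_K$, $H_Q(K|U)$ and $D_Z+I_Q(U;Z)$ are affine, and $D_Z$ is convex. Hence $J_2$ is affine and $J_1$ is convex. Let $Q^0$ attain $R_0$.

\emph{Part a).} The first two statements follow from the definitions, as does $\Fr\le\Fsp$. Let $R>R_{\rm cr}$ and let $Q$ attain $\Fr(R)$. If $J_2(Q)<R$, we are done. Otherwise mix $Q$ with a minimizer of $J_1+J_2$ that has $J_2=R_{\rm cr}$, so as to obtain $J_2=R-\epsilon$. This does not increase $J_1+J_2$, so the mixture has $J_1\le\Fr(R)+\epsilon$. Let $\epsilon\downarrow0$.

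\emph{Part b).} With $U$ constant, $H_Q(K|Z)+D_K=\E_Q[-\log p_{K|Z}]$. Hence
\[
D_Z+\E_Q[-\log\max_kp_{K|Z}(k|Z)]\le G(Q)\le D(Q\|p_{ZK})+\E_Q[-\log p_{K|Z}].
\]
Minimize over $Q$, using the formula $\min_Q\{D(Q\|p)+\E_Q[\omega]\}=-\log\E_p[\e^{-\omega}]$.

\emph{Part c).} Write $\bar\mu=1-\mu$ and $\bar\alpha=1-\alpha$. In \cite{OS18},
\[
F(R)=\sup_{(\mu,\alpha)\in[0,1]^2}\frac{\min_{Q'}\{-\log\E_{Q'}[\e^{-\omega}]\}-\alpha(\mu\RA+\bar\mu R)}{2+\alpha\bar\mu},
\]
where
\[
\omega=\bar\alpha\log\frac{Q'_Z}{p_Z}+\alpha\mu\log\frac{Q'_{Z|U}}{p_Z}+\alpha\bar\mu\log\frac1{Q'_{K|U}}.
\]
The minimum is over laws $Q'=Q'_{UZ}\,p_{K|Z}$. The bound on the alphabet of $U$ imposed there does not change it \cite[Property 2 a)]{OS18}.

Given $Q$, take $Q'=Q_{UZ}\,p_{K|Z}$. Then $D(Q\|Q')=D_K$, and data processing gives $\E_Q[-\log Q'_{K|U}]\le J_2(Q)$. By the formula in part b), the numerator is at most
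\[
D_K+(\bar\alpha+\alpha\mu)D_Z+\alpha\mu(I_Q(U;Z)-\RA)+\alpha\bar\mu(J_2(Q)-R)\le J_1(Q)+[J_2(Q)-R]^+.
\]
Thus $2F\le\Fr$.

We next show that
\begin{equation}
\Ftw(R)=\min_Q\{J_1(Q)+[H_Q(K|U)-R]^+\}.\label{eq:soft}
\end{equation}
The inequality $\ge$ is clear. Suppose that $H_Q(K|U)>R$. Append to $U$ an erased version $V$ of $K$, with the erasure probability chosen so that $H(K|U,V)=R$. This raises $J_1$ by at most
\[
I(V;K|U,Z)+I(V;Z|U)=I(V;K|U)=H_Q(K|U)-R.
\]
This proves (\ref{eq:soft}). Since $J_2(Q)\ge H_Q(K|U)$, we get $\Ftw\le\Fr$.

\emph{Part d).} Taking $U$ to be an erased version of $Z$ shows that $R_0<\log q$.

Suppose $Q$ has $D_K=0$ and $H_Q(K|U)<\log q$. Choose $u,k,k'$ with $Q(k|u)>Q(k'|u)$. For every $z$, move mass $\epsilon$ from $k'$ to $k$ in $Q(\cdot|u,z)$. This is possible for small $\epsilon$, because $p_{K|Z}>0$. The resulting law $Q_\epsilon$ has the same $(U,Z)$ marginal and $D_K=O(\epsilon^2)$. Its value of $H(K|U)$ is smaller by at least $c\epsilon$, for some $c>0$.

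Applied to $Q^0$, this gives $R_{\rm cr}\le\min(J_1+J_2)<R_0$. Since $p_{K|Z}$ is not constant, Jensen's inequality gives $G\le H_2(K|Z)<H(K|Z)\le R_0$. Hence $R_*<R_0$.

Now let $0<R<R_0$ and suppose that $\Fr(R)=\Ftw(R)$. A minimizer $Q$ for $\Fr$ then also minimizes (\ref{eq:soft}), with a positive value. If $H_Q(K|U)<R$, mixing in a little of $Q^0$ lowers this value. So $H_Q(K|U)\ge R$, and equality of the two objectives forces $D_K=0$. Also $H_Q(K|U)-R\le\Fr(R)\le R_0-R$, so $Q_\epsilon$ is defined.

If $H_Q(K|U)>R$, then $Q_\epsilon$ lowers the objective in (\ref{eq:soft}). If $H_Q(K|U)=R$, then $J_1(Q)>0$, and we mix $Q_\epsilon$ with weight $c\epsilon/\log q$ of $Q^0$. The mixture has $H(K|U)\le R$ and, for small $\epsilon$,
\[
J_1\le(1-c\epsilon/\log q)\bigl(J_1(Q)+O(\epsilon^2)\bigr)<J_1(Q).
\]
Both cases contradict minimality.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:sets}}\label{ap:sets}

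Put $Y=|\mathcal Y|$, $\ell=1+\log Y$ and $d=\pi-\pi_0$. Then
\[
D(\pi\|\pi_0)=\sum_y\frac{\chi(Yd(y))}Y,\qquad\chi(u):=(1+u)\log(1+u)-u.
\]
From $\log(1+u)\le u$ we get $\chi(u)\le\min\{u^2,\ell|u|\}$ for $-1\le u\le Y-1$.

Sort the positive values of $d$ as $d_1\ge d_2\ge\cdots$. The hypothesis, applied to the first $i$ points, gives
\[
d_i\le2\max\bigl\{\eta/i,\sqrt{\eta/(iY)}\bigr\}.
\]
Whichever entry is larger, $\chi(Yd_i)/Y\le4\ell\eta/i$. These terms therefore sum to at most $4\ell^2\eta$. The same argument applies to the absolute values of the negative entries of $d$.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:theta}}\label{ap:theta}

We follow the change of measure in \cite{TW,TyW}. The gain over $\Ftw$ comes from keeping the divergence in (\ref{eq:gain}) below.

Let $g(a,k):=\min\{1,\e^{nR}p_{K^n|M}(k|a)\}$, and define the law
\[
\tilde p(z,k):=p_{ZK}^n(z,k)\,g(\fA(z),k)/\Theta.
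\]
All entropies and expectations below are taken under $\tilde p$. Put $\tilde D:=D(\tilde p\|p_{ZK}^n)$ and $\tilde D_K:=D(\tilde p_{K^n|Z^n}\|p^n_{K|Z}|\tilde p_{Z^n})$. By Jensen's inequality,
\begin{equation}
-\log\Theta=\tilde D+\E[-\log g]\ge\tilde D+\bigl[\E[-\log p_{K^n|M}]-nR\bigr]^+.\label{eq:tilt}
\end{equation}
The law of $Z^n$ given $(M,K^n)$ is the same under $\tilde p$ and $p$, and $M$ is a function of $Z^n$. The chain rule therefore gives
\begin{equation}
\E[-\log p_{K^n|M}]=H(K^n|M)+D(\tilde p_{Z^nK^n|M}\|p_{Z^nK^n|M}|\tilde p_M)\ge H(K^n|M)+\tilde D_K.\label{eq:gain}
\end{equation}

Let $i$ be an independent uniform index in $\{1,\dots,n\}$. Put $U=(i,M,Z^{i-1},K^{i-1})$, and let $Q$ be the law of $(U,Z_i,K_i)$. The chain rule and the fact that conditioning reduces entropy give
\[
H(K^n|M)\ge nH_Q(K|U),\quad H(K^n|Z^n)\le nH_Q(K|U,Z),\quad H(Z^n,K^n|M)=nH_Q(Z,K|U).
\]
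The second relation implies $\tilde D_K\ge nD_K$. With the first, the quantity in (\ref{eq:gain}) is at least $nJ_2(Q)$.

Next, $\tilde D=D(\tilde p_{Z^n}\|p_Z^n)+\tilde D_K\ge n(D_Z+D_K)$. By the third relation,
\[
\tilde D+n\RA\ge\tilde D+H(M)=n\E_Q[-\log p_{ZK}]-H(Z^n,K^n|M)=n\bigl(D_Z+D_K+I_Q(U;Z)\bigr).
\]
These two bounds give $\tilde D\ge nJ_1(Q)$. Substituting in (\ref{eq:tilt}) yields $-\log\Theta\ge n\Fr(R)$.\hfill\IEEEQED

\end{document}
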